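# A Sharp Pairwise Criterion for Diffusion LMS to Outperform Non-Cooperative LMS over Multitask Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the nodes of a network estimate different parameter vectors, diffusion LMS reduces variance at the price of a bias. Chen, Richard and Sayed expressed this trade-off, under a small step-size approximation, as a comparison of two network-dependent quantities. We replace it by an explicit test on pairs of tasks, which holds for the actual mean-square deviation (MSD). For isotropic regressors, equal noise variances and any step-size up to half the stability limit, diffusion is at least as accurate as non-cooperative LMS for every positive semidefinite combination matrix if, and only if, no squared distance between two tasks exceeds twice the non-cooperative MSD. For colored regressors and arbitrary noise variances, we give a threshold that is optimal up to a factor $1+O(\mu)$, uniformly over networks. We also obtain thresholds for directed networks and for strategies that exchange gradients.

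## I. Introduction

Diffusion strategies let a network learn from streaming data through local exchanges [2], [3]. When all nodes seek the same vector, their advantage over non-cooperative operation has been studied in detail [4], [5]. When the optimum varies from node to node, cooperation may help or harm, and one would like to know how different the tasks are allowed to be.

Chen, Richard and Sayed [1] studied this question for nodes with a common step-size and regression covariance. Their Theorem 3 states that diffusion outperforms non-cooperative LMS if, and only if,

$$\Delta\mathrm{MSD}-\Delta\mathrm{MSD}_{\rm multi}\ge 0. \tag{1}$$

The single-task gain $\Delta\mathrm{MSD}$ is nonnegative for doubly stochastic weights [4, Sec. 7], and they show that the multitask loss $\Delta\mathrm{MSD}_{\rm multi}$ is nonnegative for symmetric weights. Both terms are computed after discarding the fourth-order fluctuations of the regressors. The theorem does not bound one term by the other, so (1) must be evaluated anew for each network.

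Later analyses treat graph-regularized multitask strategies for small step-sizes [6], [7], and give first-order expansions for the stationary law of decentralized stochastic gradient descent [8]. The closest explicit thresholds that we know concern static estimation of means. For two tasks, Feldman, Gupta and Frigyik [9] showed that their averaging rule helps at every coupling strength if the squared separation is at most the sum of the variances of the two sample means. Grimberg et al. [10] also study two agents, and Marienwald et al. [11] bound the risk of averaging over means that are close to each other.

We show that a threshold of the form found in [9] for two sample means governs adaptive networks of any size and topology. Theorem 1 bounds the loss by the gain, with the fourth-order terms included, and Proposition 1 shows that its main constant is asymptotically optimal. Theorem 2 gives a necessary and sufficient condition, with no approximation, for isotropic regressors and equal noise variances. As in [1, Theorem 3], the data profile is uniform across the nodes.

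**Notation.** The symbol $\preceq$ denotes the positive semidefinite (PSD) order, and PSD matrices are understood to be symmetric. The all-one vector is $\mathbf 1$, and $e_k$ is the $k$-th coordinate vector. A doubly stochastic matrix is *lazy* if its diagonal entries are at least $1/2$.

## II. Multitask problems and diffusion LMS

### A. Modeling assumptions

Each of $N\ge2$ nodes estimates a fixed vector $w_k^\star\in\mathbb R^L$ from the data

$$d_k(n)=x_k^\top(n)\,w_k^\star+z_k(n).$$

We write $u_{k\ell}=w_k^\star-w_\ell^\star$. The random perturbations of the optimums allowed in [1], which do not enter (1), are set to zero.

**Assumption 1 (Uniform data profile).** The regressors $x_k(n)$ are i.i.d. over $k$ and $n$, with zero mean, covariance $R\succ0$ and finite fourth moments. The noises $z_k(n)$ have zero mean and variances $\sigma_k^2>0$. They are independent of each other and of the regressors.

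Let $r_1\le\dots\le r_L$ be the eigenvalues of $R$. Let $s_i\in\mathbb R^N$ collect the coordinates of $w_1^\star,\dots,w_N^\star$ along the $i$-th vector of an orthonormal eigenbasis. The common step-size satisfies $0<\mu\le1/r_L$. We set $D=I-\mu R$ and $\alpha_i=1-\mu r_i\in[0,1)$.

As in exact analyses of a single LMS filter (see, e.g., [12]), we use the linear maps

$$\mathcal M(X)=\mu^2\,\mathbb E\{(xx^\top-R)X(xx^\top-R)\},\qquad \mathcal S(X)=\sum_{j\ge0}D^jXD^j.$$

Both preserve the PSD order and are self-adjoint for the trace inner product. Let $\gamma$ be the smallest number such that

$$\mathcal{MS}(I)\preceq\gamma I,\qquad \mathcal{MS}(R)\preceq\gamma R. \tag{2}$$

We assume throughout that $\gamma<1$. This number is $O(\mu)$ and does not depend on the network. For Gaussian regressors, $\mathcal M(X)=\mu^2(RXR+R\operatorname{tr}RX)$, which gives $\gamma\le(L+1)\mu r_L/(2-\mu r_L)$. Self-adjointness and (2) imply

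$$\operatorname{tr}\mathcal{SM}(X)\le\gamma\operatorname{tr}X\qquad\text{for }X\succeq0. \tag{3}$$

### B. Diffusion LMS

Given doubly stochastic matrices $A$ and $C$ and deterministic initial weights, the adapt-then-combine (ATC) strategy is

$$\begin{aligned}\psi_k(n+1)&=w_k(n)+\mu\sum_\ell c_{\ell k}\,x_\ell(n)\big[d_\ell(n)-x_\ell^\top(n)w_k(n)\big],\\ w_k(n+1)&=\sum_\ell a_{\ell k}\,\psi_\ell(n+1).\end{aligned}$$

The nonzero entries of $A$ and $C$ define the topology. With $v_k(n)=w_k(n)-w_k^\star$, let

$$\zeta_k=\lim_{n\to\infty}\mathbb E\|v_k(n)\|^2,\qquad \mathrm{MSD}=\frac1N\sum_k\zeta_k.$$

These limits exist by Lemma 1 below. Non-cooperative LMS corresponds to $A=C=I$, and in that case we denote them by $y_k$ and $\mathrm{MSD}_{\rm lms}$.

The steady-state error covariance of non-cooperative LMS solves

$$Y_k^0=\mathcal{SM}(Y_k^0)+\mathcal S(S_k),\qquad S_k=\mu^2\sigma_k^2R.$$

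By (3), we have $\tilde y_k\le y_k\le\tilde y_k/(1-\gamma)$, where

$$\tilde y_k=\operatorname{tr}\mathcal S(S_k)=\mu\sigma_k^2\sum_i\frac1{1+\alpha_i}$$

is the approximation used in [1]. Finally, we define

$$\pi_i=\frac{(1+\alpha_i)^{-1}}{\sum_j(1+\alpha_j)^{-1}},\qquad \chi=\sum_i\pi_i\frac{r_i}{r_1},\qquad t=\max_{k\ne\ell}\frac{\|u_{k\ell}\|^2}{\tilde y_k+\tilde y_\ell}.$$

The number $\chi\in[1,r_L/r_1]$ measures the eigenvalue spread, and $t$ measures the dissimilarity of the tasks.

## III. Performance analysis for multitask networks

### A. Mean weight behavior

Stacking the node vectors gives

$$w(n+1)=(A^\top\!\otimes D)\,w(n)+(A^\top C^\top\!\otimes\mu R)\,w^\star+(A^\top\!\otimes I)\big(\eta(n)+\xi(n)\big), \tag{4}$$

where, omitting the time index,

$$\eta_k=\mu\sum_\ell c_{\ell k}\,x_\ell z_\ell,\qquad \xi_k=-\mu\sum_\ell c_{\ell k}(x_\ell x_\ell^\top-R)(v_k+u_{k\ell}).$$

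The sequences $\eta(n)$ and $\xi(n)$ are martingale differences and are uncorrelated with each other. The approximation in [1] amounts to deleting $\xi$.

For $\alpha\in[0,1)$, introduce the doubly stochastic matrices

$$Q_\alpha=(1-\alpha)\sum_{j\ge1}\alpha^{j-1}(A^\top)^j,\qquad G_\alpha=(1-\alpha^2)\sum_{j\ge1}\alpha^{2j-2}A^j(A^\top)^j,$$

together with $G=\sum_i\pi_iG_{\alpha_i}$ and $W=CGC^\top$.

Since $\|A^\top\otimes D\|<1$, the mean of (4) converges. Its coordinates along the $i$-th eigenvector of $R$ tend to $Q_{\alpha_i}C^\top s_i$. Hence the bias $b=\lim_n\mathbb E\,v(n)$ satisfies

$$\|b\|^2=\sum_i\|(I-Q_{\alpha_i}C^\top)s_i\|^2. \tag{5}$$

In this notation, the two terms of (1) are

$$\Delta\mathrm{MSD}=\frac1N\sum_k\tilde y_k(1-W_{kk}),\qquad \Delta\mathrm{MSD}_{\rm multi}=\frac{\|b\|^2}N.$$

### B. Mean-square error behavior

The gain $\Delta\mathrm{MSD}$ is arbitrarily small on weakly coupled networks, so an additive $O(\mu^2)$ error bound would not settle the comparison. The next lemma has no such additive error.

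**Lemma 1 (Comparison without approximation).** *The second-order moments of $v(n)$ converge. If $C$ is lazy, and in particular if $C=I$, then*

$$\mathrm{MSD}_{\rm lms}-\mathrm{MSD}\ \ge\ \Delta\mathrm{MSD}-\frac{\|b\|^2+\gamma\sum_{k\ne\ell}c_{\ell k}\|u_{k\ell}\|^2}{N(1-\gamma)}. \tag{6}$$

*Proof.* Iterating (4) gives a decomposition into uncorrelated terms:

$$v(n)=\mathbb E\,v(n)+\sum_{j=1}^n\big((A^\top)^j\otimes D^{j-1}\big)\big(\eta(n-j)+\xi(n-j)\big). \tag{7}$$

Let $Y(n)=\sum_k\mathbb E\{v_k(n)v_k^\top(n)\}$. Because $\|A\|\le1$, the contribution of $\xi(n-j)$ to $Y(n)$ is at most $D^{j-1}\Xi(n-j)D^{j-1}$ in the PSD order, where

$$\Xi=\sum_k\mathbb E\{\xi_k\xi_k^\top\}=\sum_{k,\ell}c_{\ell k}^2\,\mathcal M\big(\mathbb E\{(v_k+u_{k\ell})(v_k+u_{k\ell})^\top\}\big). \tag{8}$$

If $w^\star=0$, then $\Xi\preceq\mathcal M(Y)$. If the noise is also absent, (3) yields

$$\sum_{n\le n_0}\operatorname{tr}Y(n)\le\sum_{n\ge0}\|\mathbb E\,v(n)\|^2+\gamma\sum_{n\le n_0}\operatorname{tr}Y(n)$$

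for every $n_0$. Thus $Y(n)\to0$ for every initial condition, and the homogeneous second-moment recursion is stable. In general, this recursion has a driving term that is affine in the convergent mean. The second-order moments therefore converge.

Now write $v=v'+v''$, where $v'$ is obtained with $w^\star=w(0)=0$, and $v''$ is obtained with the noise removed. Given the regressors, $v'$ has zero mean and $v''$ is deterministic. Hence their second-order moments add. Let $Y'$ and $Y''$ be the corresponding limits of $Y(n)$, and put $Y^0=\sum_kY_k^0$ and $S=\sum_kS_k$.

For $v'$, relations (7) and (8) give

$$Y'\preceq\mathcal{SM}(Y')+\mathcal S(S)-\Delta, \tag{9}$$

where

$$\Delta=\sum_\ell\sum_{j\ge1}\big(1-\|(A^\top)^jC^\top e_\ell\|^2\big)D^{j-1}S_\ell D^{j-1}\succeq0.$$

Note that $\operatorname{tr}\Delta=N\,\Delta\mathrm{MSD}$. It follows from (9) that $(\mathrm{Id}-\mathcal{SM})(Y^0-Y')\succeq\Delta$. By (3), the inverse map $\sum_{j\ge0}(\mathcal{SM})^j$ exists and preserves the PSD order. Hence

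$$Y^0-Y'\succeq\Delta. \tag{10}$$

For $v''$, relations (3), (7) and (8) give

$$\operatorname{tr}Y''\le\|b\|^2+\gamma\sum_{k,\ell}c_{\ell k}^2\lim_n\mathbb E\|v_k''(n)+u_{k\ell}\|^2.$$

Since $u_{kk}=0$ and $c_{\ell k}\le1/2$ for $\ell\ne k$, every vector $v$ satisfies $c_{\ell k}^2\|v+u_{k\ell}\|^2\le c_{\ell k}(\|v\|^2+\|u_{k\ell}\|^2)$. Therefore

$$(1-\gamma)\operatorname{tr}Y''\le\|b\|^2+\gamma\sum_{k\ne\ell}c_{\ell k}\|u_{k\ell}\|^2.$$

Combining this with (10) proves (6). ∎

### C. Performance comparison with non-cooperative LMS

We shall use two elementary facts. First, every doubly stochastic matrix $P$ satisfies

$$\sum_is_i^\top(I-P)s_i=\frac12\sum_{k\ne\ell}P_{k\ell}\|u_{k\ell}\|^2\le t\sum_k\tilde y_k(1-P_{kk}). \tag{11}$$

For $P=W$, the right-hand side is $tN\,\Delta\mathrm{MSD}$. It thus suffices to bound the squared bias by the quadratic form of $I-W$.

Second, if $P$ is lazy, then $2P-I$ is doubly stochastic, and so

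$$\langle Pf,(I-P)f\rangle=\tfrac14\big(\|f\|^2-\|(2P-I)f\|^2\big)\ge0. \tag{12}$$

This is the standard property of firm nonexpansiveness [13].

For $\lambda\in(-1,1)$, define

$$\theta(\lambda)=\Big(\sum_i\pi_i\frac{1-\lambda^2}{1-\alpha_i^2\lambda^2}\Big)\Big/\max_i\Big(\frac{1-\lambda}{1-\alpha_i\lambda}\Big)^2. \tag{13}$$

If $A\ne I$ is symmetric and does not have the eigenvalue $-1$, let $\theta_A$ be the minimum of $\theta(\lambda)$ over its eigenvalues $\lambda\ne1$.

**Theorem 1 (Non-cooperative vs. cooperative strategies: a pairwise test).** *Under Assumption 1,*

$$\mathrm{MSD}_{\rm lms}-\mathrm{MSD}\ \ge\ \Big(1-\frac t{t_0}\Big)\Delta\mathrm{MSD}$$

*in each of the following cases:*

- *(a) $A$ is symmetric as above, $C=I$, and $t_0=(1-\gamma)\,\theta_A$.*
- *(b) $A$ is symmetric as above, $C$ is lazy, and $t_0=(1-\gamma)/(1+2\gamma+1/\theta_A)$.*
- *(c) $A$ is lazy but not necessarily symmetric, $C=I$, and $t_0=(1-\gamma)/(4\chi)$.*

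*In particular, $\mathrm{MSD}\le\mathrm{MSD}_{\rm lms}$ whenever $\|w_k^\star-w_\ell^\star\|^2\le t_0(\tilde y_k+\tilde y_\ell)$ for all $k\ne\ell$.*

*Proof.* (a) On an eigenvector of $A$ with eigenvalue $\lambda$, the matrix $I-Q_{\alpha_i}$ acts as $(1-\lambda)/(1-\alpha_i\lambda)$, and $I-G$ acts as the numerator of (13). Hence

$$(I-Q_{\alpha_i})^2\preceq\theta_A^{-1}(I-G)\qquad\text{for all }i. \tag{14}$$

By (5) and (11), $\|b\|^2\le(t/\theta_A)N\,\Delta\mathrm{MSD}$. Lemma 1 gives the claim.

(b) Let $p_i=s_i^\top(I-CC^\top)s_i$ and $p_i'=s_i^\top C(I-G)C^\top s_i$. These numbers are nonnegative, and their sum is $s_i^\top(I-W)s_i$. Applying (12) to $C^\top$ gives

$$\|(I-C^\top)s_i\|^2\le s_i^\top(I-C^\top)s_i\le p_i.$$

Write $I-Q_{\alpha_i}C^\top=(I-C^\top)+(I-Q_{\alpha_i})C^\top$. By (14) and the Cauchy–Schwarz inequality,

$$\|(I-Q_{\alpha_i}C^\top)s_i\|^2\le\Big(\sqrt{p_i}+\sqrt{p_i'/\theta_A}\Big)^2\le(1+1/\theta_A)(p_i+p_i').$$

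The identity in (11) also gives $\sum_{k\ne\ell}c_{\ell k}\|u_{k\ell}\|^2\le2\sum_ip_i$. By (11) with $P=W$, the numerator in (6) is then at most $(1+2\gamma+1/\theta_A)\,tN\,\Delta\mathrm{MSD}$.

(c) Put $P=A^\top$ and $\kappa_k(\alpha)=1-[Q_\alpha]_{kk}$. Note that $I-Q_\alpha=(I-P)(I-\alpha P)^{-1}$.

We first bound the bias. By (12), the norm of $(I-\alpha P)f=(I-P)f+(1-\alpha)Pf$ is nonincreasing in $\alpha\in[0,1]$. Taking $f=(I-P)(I-\alpha_iP)^{-1}(I-\alpha_1P)^{-1}s$ gives the first inequality in

$$\|(I-Q_{\alpha_i})s\|^2\le\|(I-Q_{\alpha_1})s\|^2\le s^\top(I-Q_{\alpha_1})s.$$

The second follows from (12) with $f=(I-\alpha_1P)^{-1}s$. By (5) and (11),

$$\|b\|^2\le t\sum_k\tilde y_k\,\kappa_k(\alpha_1). \tag{15}$$

We next bound the gain. The off-diagonal entries of $A^j$ are at most $1/2$, by induction on $j$. Indeed, suppose that $h=[A^{j-1}]_{k\ell}\le1/2$ with $k\ne\ell$. The other entries in column $\ell$ are at most $1-h$, so

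$$[A^j]_{k\ell}\le a_{kk}h+(1-a_{kk})(1-h)\le1/2.$$

A row of $A^j$ with diagonal entry $p$ therefore has squared norm at most $p^2+(1-p)/2\le(1+p)/2$. Averaging over $j$ gives

$$1-[G_\alpha]_{kk}\ge\kappa_k(\alpha^2)/2.$$

For $\alpha'\le\alpha$ and $\rho=(1-\alpha)/(1-\alpha')$, the resolvent identity reads $Q_\alpha=\rho Q_{\alpha'}+(1-\rho)Q_{\alpha'}Q_\alpha$. Moreover,

$$[Q_{\alpha'}Q_\alpha]_{kk}\ge[Q_{\alpha'}]_{kk}[Q_\alpha]_{kk}\ge1-\kappa_k(\alpha')-\kappa_k(\alpha).$$

Together these give $\kappa_k(\alpha')\ge\rho\,\kappa_k(\alpha)$. Choose $\alpha'=\alpha_i^2$ and $\alpha=\alpha_1$, so that $\rho\ge r_1/(2r_i)$. By Jensen's inequality,

$$1-G_{kk}\ge\kappa_k(\alpha_1)\sum_i\pi_i\frac{r_1}{4r_i}\ge\frac{\kappa_k(\alpha_1)}{4\chi}.$$

With (15), this yields $\|b\|^2\le4\chi tN\,\Delta\mathrm{MSD}$, and Lemma 1 applies. ∎

The constant in case (a) is already attained, asymptotically, by two nodes.

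**Proposition 1 (Sharpness).** *Let $N=2$ and $C=I$, and let $A$ be the symmetric stochastic matrix with eigenvalues $1$ and $\lambda\in(-1,1)$. Let $u_{12}$ lie in the span of the eigenvectors of $R$ that attain the maximum in (13). If $t>\theta(\lambda)/(1-\gamma)^2$, then $\mathrm{MSD}>\mathrm{MSD}_{\rm lms}$.*

*Proof.* We keep the notation of Lemma 1. Since $C=I$, the terms $\eta_k+\xi_k$ are uncorrelated across nodes. Also, $1-\|A^je_\ell\|^2=(1-\lambda^{2j})/2$ for both values of $\ell$. Thus (9) becomes an equality when $\Delta$ is replaced by

$$\hat\Delta=\sum_{j\ge1}\tfrac12(1-\lambda^{2j})\,D^{j-1}\big[\mathcal M(Y')+S\big]D^{j-1}.$$

By (10) and (2),

$$\mathcal M(Y')+S\preceq\mathcal M(Y^0)+S=\sum_{j\ge0}(\mathcal{MS})^j(S)\preceq\frac S{1-\gamma}.$$

Hence $\hat\Delta\preceq\Delta/(1-\gamma)$, and (3) gives $\operatorname{tr}(Y^0-Y')\le N\,\Delta\mathrm{MSD}/(1-\gamma)^2$. On the other hand, the choice of $u_{12}$ gives $\operatorname{tr}Y''\ge\|b\|^2=(t/\theta(\lambda))N\,\Delta\mathrm{MSD}$. ∎

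**Corollary 1 (A threshold independent of the network).** *If $A\ne I$ is PSD, then $\theta_A\ge1$ when $\chi\le2$, and $\theta_A\ge4(\chi-1)/\chi^2$ when $\chi>2$. Consequently, for $\chi\le2$, $C=I$ and any given tasks:*

- *if $t\le1-\gamma$, then $\mathrm{MSD}\le\mathrm{MSD}_{\rm lms}$ for every PSD matrix $A$;*
- *if $t>(1-\gamma)^{-2}$, then $\mathrm{MSD}>\mathrm{MSD}_{\rm lms}$ for some PSD matrix $A$.*

*Proof.* We have $\theta(0)=1$. For $\lambda\in(0,1)$, put $h=(1-\lambda)/\lambda$. Then

$$\frac{1-\lambda^2}{1-\alpha_i^2\lambda^2}\ge\frac{1-\lambda}{1-\alpha_i\lambda}=\frac h{h+\mu r_i}.$$

By Jensen's inequality, the numerator of (13) is at least $h/(h+\chi\mu r_1)$. With $p=\mu r_1/(h+\mu r_1)$, this gives $1/\theta(\lambda)\le(1-p)(1+(\chi-1)p)$. Maximizing over $p\in[0,1]$ proves the bounds on $\theta_A$, and the first item follows from Theorem 1(a).

For the second item, let a pair attaining $t$ average with weights $1/2$, and leave the other nodes isolated. Apply Proposition 1 with $\lambda=0$, for which every eigenvector attains the maximum in (13). ∎

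Within the approximation of [1], the same proofs apply with $\gamma=0$. For $\chi\le2$ and $C=I$, condition (1) therefore holds for all PSD matrices $A$ if, and only if, $\|w_k^\star-w_\ell^\star\|^2\le\tilde y_k+\tilde y_\ell$ for every pair.

## IV. An exact criterion for isotropic regressors

### A. Steady-state MSD of the nodes

In this section $C=I$, and the regressors are *isotropic*:

$$R=rI,\qquad \mathbb E\{\|x\|^2xx^\top\}=mI.$$

This holds for regressors with i.i.d. entries and for spherically symmetric regressors. With $\alpha=1-\mu r$, we have $\gamma=\mu^2(m-r^2)/(1-\alpha^2)$.

The mean-square contraction factor of LMS is $1-2\mu r+\mu^2m$. The stability limit is thus $\mu_{\rm st}=2r/m$, and convergence is fastest at $\mu_{\rm st}/2$. For $\mu<\mu_{\rm st}$ we have $\gamma\le\mu/\mu_{\rm st}$. Since $m\ge r^2$, every $\mu\le\mu_{\rm st}/2$ satisfies both $\gamma\le1/2$ and $\mu r\le1$.

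Write $Q=Q_\alpha$, and define

$$\beta_k=\Big\|\sum_\ell Q_{k\ell}u_{k\ell}\Big\|^2,\qquad \Gamma_{k\ell}=(1-\alpha^2)\sum_{j\ge1}\alpha^{2j-2}\big([A^j]_{\ell k}\big)^2.$$

The number $\beta_k$ is the squared bias at node $k$. The matrix $\Gamma$ is nonnegative, with row sums at most one.

Here $\tilde y_\ell=(1-\gamma)y_\ell$, and $\mathbb E\|\eta_\ell+\xi_\ell\|^2$ tends to $(1-\alpha^2)(\gamma\zeta_\ell+\tilde y_\ell)$. Relation (7) thus gives $\zeta=\beta+\Gamma(\gamma\zeta+(1-\gamma)y)$, that is,

$$\zeta-y=(I-\gamma\Gamma)^{-1}F,\qquad F=\beta+\Gamma y-y. \tag{16}$$

For symmetric $A$, the matrix $\Gamma$ is symmetric with row sums $G_{kk}$, and

$$N(\mathrm{MSD}-\mathrm{MSD}_{\rm lms})=\omega^\top F,\qquad \omega=(I-\gamma\Gamma)^{-1}\mathbf 1. \tag{17}$$

### B. Necessary and sufficient condition

The argument of Theorem 1(a) controls $\mathbf 1^\top F$. This does not suffice for (17), because the entries of $F$ can have either sign and the weights $\omega_k$ vary across the network. The following lemma lets us absorb this variation.

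**Lemma 2 (A stochastic matrix between two spectral bounds).** *If $A$ is PSD, then $0\preceq G\preceq Q\preceq I$, and there is a symmetric stochastic matrix $\Phi$ such that*

$$7G-3Q^2\preceq4\Phi\preceq14Q-10Q^2. \tag{18}$$

*Proof.* Put $\varepsilon=1-\alpha$. The matrices $Q$, $G$ and $\Phi$ will all be functions of $A$ that vanish at the eigenvalue $0$. For an eigenvalue $\lambda\in(0,1]$, let $\tau=(1-\lambda)/(\varepsilon\lambda)\ge0$. The corresponding eigenvalues of $Q$ and $G$ are

$$q=\frac1{1+\tau},\qquad g=q\,\frac{2-\varepsilon}{2-\varepsilon+\varepsilon\tau}\le q.$$

For $1\le\nu\le1/\varepsilon$, the stochastic matrix $Q_{1-\nu\varepsilon}$ has eigenvalue $\nu/(\nu+\tau)$. We denote the eigenvalue of $\Phi$ by $\varphi$.

If $\varepsilon\le1/6$, take $\Phi=\frac12(Q_{1-6\varepsilon}+Q_{1-6\varepsilon}^2)$, so that $4\varphi=(144+12\tau)/(6+\tau)^2$. After multiplication by $(1+\tau)^2(6+\tau)^2$, the numbers $7q-3q^2$, $4\varphi$ and $14q-10q^2$ become, respectively,

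$$\begin{aligned}&144+300\tau+88\tau^2+7\tau^3,\\ &144+300\tau+168\tau^2+12\tau^3,\\ &144+552\tau+172\tau^2+14\tau^3.\end{aligned}$$

These are in increasing order. Since $g\le q$, (18) follows.

If $\varepsilon>1/6$, take $\Phi=Q_{1-\nu\varepsilon}$ with $\nu=\min\{7/2,1/\varepsilon\}$. The upper bound holds because

$$4\varphi\le\frac{28}{7+2\tau}\le\frac{4+14\tau}{(1+\tau)^2}=14q-10q^2.$$

For the lower bound,

$$\begin{aligned}4\varphi+3q^2-7g&=\tau q^2\Big[\frac{4(\nu-1)(1+\tau)}{\nu+\tau}+\frac{7\varepsilon(1+\tau)}{2-\varepsilon+\varepsilon\tau}-3\Big]\\ &\ge\tau q^2\Big[1-\frac4\nu+\frac{7\varepsilon}2\Big],\end{aligned}$$

since both fractions are nondecreasing in $\tau$. The last bracket exceeds $7/12-1/7$ if $\nu=7/2$, and equals $1-\varepsilon/2$ if $\nu=1/\varepsilon$. It is positive in both cases. ∎

**Theorem 2 (Exact threshold for cooperation).** *Assume isotropic regressors, equal noise variances, $C=I$ and $\gamma\le1/2$. The last condition holds for every $\mu\le\mu_{\rm st}/2$. Then, for any given tasks, $\mathrm{MSD}\le\mathrm{MSD}_{\rm lms}$ for every PSD combination matrix $A$ if, and only if,*

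$$\|w_k^\star-w_\ell^\star\|^2\le2\,\mathrm{MSD}_{\rm lms}\qquad\text{for all }k,\ell. \tag{19}$$

*Proof.* By scaling, we may assume that $y_k=1$ for all $k$.

Suppose that a pair violates (19). Let these two nodes average with weights $1/2$, and leave the others isolated. The two corresponding entries of $F$ equal $\|u_{k\ell}\|^2/4-1/2>0$, and the others vanish. By (16), $\mathrm{MSD}>\mathrm{MSD}_{\rm lms}$. Since (16) is continuous in $A$, the inequality persists for a connected network obtained by mixing $A$ with a small multiple of $\mathbf 1\mathbf 1^\top/N$.

Now assume (19), and let $A$ be PSD. Put $g_k=G_{kk}$, so that $F_k=\beta_k-(1-g_k)$. Since $\gamma\le1/2$, we have $1\le\omega_k\le2$.

*Step 1: if $F_k>0$, then $\omega_k\le10/7$.* The triangle inequality and $G\preceq Q$ give

$$\beta_k\le2(1-Q_{kk})^2\le2(1-g_k)^2.$$

Thus $F_k>0$ forces $g_k<1/2$. Moreover, $[A^j]_{kk}\ge[A^{2j}]_{kk}$, so Jensen's inequality gives $\Gamma_{kk}\ge g_k^2$. Therefore

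$$\omega_k=1+\gamma\sum_\ell\Gamma_{k\ell}\omega_\ell\le1+g_k-\tfrac12\Gamma_{kk}(2-\omega_k)\le1+g_k-\tfrac12g_k^2(2-\omega_k).$$

The last expression increases with $g_k$ on $[0,1/2]$. Hence $\omega_k\le5/4+\omega_k/8$, which proves the claim.

*Step 2: removing the weights.* Define $H_{kk}=0$, and $H_{k\ell}=1-\|u_{k\ell}\|^2/2$ for $k\ne\ell$. By (19), the entries of $H$ are nonnegative. Substitute $\|u_{k\ell}\|^2=2(1-[I+H]_{k\ell})$ into the identity

$$\beta_k=\sum_\ell Q_{k\ell}\|u_{k\ell}\|^2-\frac12\sum_{\ell,j}Q_{k\ell}Q_{kj}\|u_{\ell j}\|^2.$$

This gives

$$F_k=[QHQ]_{kk}-2[QH]_{kk}-T_{kk},\qquad T=2Q-Q^2-G\succeq0.$$

In particular, $\max\{F_k,0\}\le[QHQ]_{kk}$. By Step 1 and $\omega_k\ge1$, every node satisfies

$$\omega_kF_k\le F_k+\tfrac37[QHQ]_{kk}.$$

Summing over $k$, we obtain

$$\omega^\top F\le-\operatorname{tr}\big\{\big(2Q-\tfrac{10}7Q^2\big)H\big\}-\operatorname{tr}T. \tag{20}$$

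*Step 3: using the Euclidean structure.* With $\Phi$ from Lemma 2, let $\Psi=2Q-\frac{10}7Q^2-\frac47\Phi$. Then $0\preceq\Psi\preceq T$ and $\Psi\mathbf 1=0$. As in the classical characterization of squared Euclidean distances [14],

$$\operatorname{tr}\{\Psi(I+H)\}=-\frac12\sum_{k,\ell}\Psi_{k\ell}\|u_{k\ell}\|^2=\sum_is_i^\top\Psi s_i\ge0.$$

Also $\operatorname{tr}\{\Phi H\}\ge0$, because both matrices have nonnegative entries. Hence (20) yields

$$\omega^\top F\le-\operatorname{tr}\{\Psi H\}-\operatorname{tr}T\le\operatorname{tr}\Psi-\operatorname{tr}T\le0.$$

The result follows from (17). ∎

Halving the threshold protects each node separately and removes the restriction $\gamma\le1/2$.

**Corollary 2 (Benefit at every node).** *Assume isotropic regressors, equal noise variances, $C=I$, $\gamma<1$ and $A$ PSD. If $\|u_{k\ell}\|^2\le\mathrm{MSD}_{\rm lms}$ for all pairs, then $\zeta_k\le\mathrm{MSD}_{\rm lms}$ at every node. No larger multiple of $\mathrm{MSD}_{\rm lms}$ has this property for all $N$.*

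*Proof.* With $y_k=1$, we now have $F_k\le(1-g_k)^2-(1-g_k)\le0$. The matrix $(I-\gamma\Gamma)^{-1}$ in (16) is nonnegative, so $\zeta_k\le1$.

For optimality, take $A=\mathbf 1\mathbf 1^\top/N$ and $w_2^\star=\dots=w_N^\star$. Then $\zeta_1\ge\beta_1=(1-1/N)^2\|u_{12}\|^2$, and we let $N\to\infty$. ∎

The sufficient conditions of this section also apply to the combine-then-adapt strategy. Its iterates are the intermediate estimates $\psi_k$ of ATC, whose steady-state MSD is $y_k+(1-2\mu r+\mu^2m)(\zeta_k-y_k)$.

## V. Examples

*1) Size of the constants.* Take white Gaussian regressors with $L=2$ and $\mu r=0.01$, so that $\gamma\approx0.015$, and let $C=I$. For any noise profile, $t\le0.984$ guarantees that diffusion does no harm on any PSD network. If $t>1.031$, some PSD network is worse than non-cooperative LMS.

For white regressors,

$$\theta(\lambda)=\frac{(1+\lambda)(1-\alpha\lambda)}{(1-\lambda)(1+\alpha\lambda)}$$

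increases with $\lambda$. In this example, $t\le0.97$ therefore suffices for every symmetric $A$ whose eigenvalues are at least $-1/2$.

*2) Some condition on the weights is needed.* If $A$ and $C$ are permutation matrices, then $W=I$ and $\Delta\mathrm{MSD}=0$, while the bias is generally nonzero. Double stochasticity alone thus gives no positive threshold for (1).

*3) The order $1/\chi$ cannot be improved.* Let $r_2=\dots=r_L$ and $L\ge r_L/r_1$. Choose $\lambda$ with $(1-\lambda)/\lambda=\mu r_1$. The denominator of (13) is $1/4$, and its numerator is at most $\pi_1+2r_1/r_L\le3/\chi$. Hence $\theta(\lambda)\le12/\chi$. The corresponding two-node matrix is both lazy and PSD. By Proposition 1, Theorem 1(c) and Corollary 1 have the optimal order in $\chi$.

*4) Theorem 2 needs equal noise variances.* Consider isotropic regressors with $\gamma>0$, and the PSD matrix

$$A=\frac13\begin{pmatrix}1&1&1\\1&2&0\\1&0&2\end{pmatrix}.$$

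Let $y=(1,0,0)^\top$, $w_2^\star=w_3^\star$ and $\|u_{12}\|=1$. Then $F=\frac19(-4,2,2)^\top$ and $\omega_2=\omega_3$. The entries $[A^j]_{22}$ and $[A^j]_{23}$ equal $\frac13\pm\frac12(\frac23)^j$, so

$$\omega_2-\omega_1=\gamma\omega_2\big(\Gamma_{22}+\Gamma_{23}-\tfrac29\big)>0.$$

Therefore $\omega^\top F=\frac49(\omega_2-\omega_1)>0$, although $\|u_{k\ell}\|^2\le y_k+y_\ell$ for all pairs. By continuity, this persists for small positive $y_2$ and $y_3$. With unequal noise variances, some step-size correction to the pairwise threshold is unavoidable.

## VI. Conclusion and perspectives

We replaced the approximate, network-dependent condition of [1, Theorem 3] by a test on the distances between tasks that holds for the actual MSD. The test is necessary and sufficient in the setting of Theorem 2. For general regressors and noise profiles with symmetric weights and $C=I$, its constant is optimal up to a factor $1+O(\mu)$. The results apply to each connected component separately, so they also identify clusters within which cooperation is safe.

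Three questions remain open. We do not know whether (19) stays sufficient when $1/2<\gamma<1$. The numerical constants in Theorem 1(b) and (c) are not claimed to be optimal. Finally, regression covariances that differ across nodes are not covered by these arguments.
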